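# Kernel based tests of additivity – how small is the type II error?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Four kernel based tests for the additivity of a nonparametric regression have been ranked by a normal approximation of their power under fixed alternatives. We study the type II errors themselves, for Gaussian errors and a stabilized marginal integration fit. The U-statistic formed from the residuals obeys a dichotomy. If its kernel is positive definite, the error decays at the best possible exponential rate. Otherwise, for example for the Epanechnikov kernel, the logarithm of the error is of exact order $-n\sqrt{g^d\log g^{-d}}$, where $g$ is the bandwidth and $d$ the dimension, and we determine the constant. The three tests based on the Nadaraya–Watson estimator are investigated for a nonnegative kernel, constant variance and constant weight. Their errors are exponentially small. For independent predictors we find their exact efficiencies in the limit of weak interactions. A valid test based on the $L^2$ distance has efficiency 1, while the other two have efficiencies at most $8/9$ and $3/4$.

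AMS Subject Classification: 62G10, 62G20, 60F10

Keywords and Phrases: Additive models, marginal integration, Hodges–Lehmann efficiency, large deviations, positive definite kernels

## 1 Introduction

Suppose that $n$ independent observations are available from the regression model

$$Y=m(X)+\sigma(X)\varepsilon \tag{1.1}$$

with a $d$-dimensional predictor $X$, $d\ge2$, and that we wish to check the hypothesis

$$H_0:\ m(x)=k_1(x_1)+\dots+k_d(x_d). \tag{1.2}$$

Dette and von Lieres und Wilkau (2001) and Gozalo and Linton (2001) investigated four statistics for this purpose:

- a U-statistic $T_{0,n}$ of residuals [see Zheng (1996)];
- an $L^2$ distance $T_{1,n}$ between two fits [see Härdle and Mammen (1993)];
- a Lagrange multiplier statistic $T_{2,n}$;
- a difference $T_{3,n}$ of variance estimators [see Dette (1999)].

Dette and von Lieres und Wilkau stress that the type II error is the important one in a model check. They prove asymptotic normality under fixed alternatives and use it to approximate this error. To first order the approximation is the same for $T_{1,n},T_{2,n},T_{3,n}$, and $T_{0,n}$ is ranked behind them.

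However, under a fixed alternative the critical value lies a multiple of $\sqrt n$ standard deviations below the mean. A central limit theorem gives no information on the size of such a probability. It is therefore natural to ask how small the four type II errors really are, and whether the ranking survives.

Comparisons of this kind go back to Hodges and Lehmann (1956) [see also Nikitin (1995)]. The criterion often fails to separate tests, because many of them attain the optimal exponent [see Kallenberg and Kourouklis (1992), Canay and Otsu (2012)]. This includes goodness-of-fit tests with a fixed positive definite kernel [Zhu, Chen, Yang and Chen (2019)]. For vanishing bandwidths, Ermakov (2022) studies small error probabilities of $L^2$ statistics in Gaussian white noise, where there is no random design. Hong and Lee (2013) show that statistics of the type $T_{1,n}$ beat those of the type $T_{3,n}$ in Pitman's sense. The inequalities of Giné, Latała and Zinn (2000) give tail bounds for U-statistics, but no sharp constants. We are not aware of exact large deviation rates for the four tests.

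In this paper we show, for Gaussian errors and a stabilized additive fit, that the criterion does separate them. The test based on $T_{0,n}$ has either the optimal exponent or exponent zero, according to whether its kernel is positive definite. In the second case we find the exact subexponential rate. For a nonnegative kernel and constant variance and weight, the other three tests have positive exponents, but $T_{2,n}$ and $T_{3,n}$ are suboptimal at every alternative. If in addition the predictors are independent, we obtain exact efficiencies as the interaction tends to zero.

All these losses come from one mechanism: a vanishing fraction of the sample gathers in a single smoothing window and cancels the evidence in the remaining data. A related localization occurs in the upper tail of edge counts of random geometric graphs [Chatterjee and Harel (2020)]. Kernels with a nonnegative Fourier transform have also been used to obtain minimax rates of testing [see Guerre and Lavergne (2005)].

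Section 2 introduces the statistics, Section 3 contains the results and the comparison, and the proofs are given in the appendix.

## 2 The additive fit and the four statistics

Let $X$ have density $f$ on $Q=[0,1]^d$. We write $x_{\underline\alpha}$ for $x$ without its $\alpha$-th coordinate and $f_{\underline\alpha}$ for the corresponding marginal density. Marginal integration [see Linton and Nielsen (1995)] estimates

$$P_0m(x)=\sum_{\alpha=1}^d\int m(x_\alpha,t_{\underline\alpha})f_{\underline\alpha}(t_{\underline\alpha})\,dt_{\underline\alpha}-(d-1)\int mf .$$

This linear map leaves additive functions unchanged.

Let $\tilde m^{(\alpha)}$ be the Nadaraya–Watson estimator with kernel $K_1$ and bandwidth $h_1$ in coordinate $\alpha$, and kernel $K_2$ and bandwidth $h_2$ in the other coordinates. Its denominator vanishes with a probability that is not exponentially small, so a large deviation statement requires some convention. We use the following one.

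Fix an arbitrarily large constant $B$. Truncate $\tilde m^{(\alpha)}$ to $[-B,B]$, and set it to zero where its denominator is not positive. Let $\mathcal A$ be the set of additive functions on $Q$ which are bounded by $B$ and have Lipschitz constant at most $B$ in each coordinate. It is convex and compact in $C(Q)$. With $\Pi$ denoting the projection onto $\mathcal A$ in $L^2(Q,dx)$, define

$$\bar m_0(x)=\sum_{\alpha=1}^d\frac1n\sum_{k=1}^n\tilde m^{(\alpha)}(x_\alpha,X_{k\underline\alpha})-\frac{d-1}{n}\sum_{k=1}^nY_k,\qquad \hat m_0=\Pi\bar m_0 . \tag{2.1}$$

If these safeguards are inactive, $\hat m_0$ is the usual marginal integration estimator. Its target is $m_0=\Pi P_0m$, which equals $P_0m$ if $m$ is Lipschitz and $B$ is large enough.

Let $L$ be a $d$-dimensional kernel, $L_g=g^{-d}L(\cdot/g)$, and let $\hat m$ be the Nadaraya–Watson estimator based on $L_g$. With residuals $\hat e_i=Y_i-\hat m_0(X_i)$ and a weight function $\pi$, the statistics are

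$$
\begin{aligned}
T_{0,n}&=\frac1{n(n-1)}\sum_{i\ne k}L_g(X_i-X_k)\,\hat e_i\hat e_k\,\pi(X_i)\pi(X_k),\\
T_{1,n}&=\frac1n\sum_i[\hat m(X_i)-\hat m_0(X_i)]^2\pi(X_i),\\
T_{2,n}&=\frac1n\sum_i\hat e_i[\hat m(X_i)-\hat m_0(X_i)]\pi(X_i),\\
T_{3,n}&=\frac1n\sum_i[\hat e_i^2-(Y_i-\hat m(X_i))^2]\pi(X_i)=2T_{2,n}-T_{1,n}.
\end{aligned}
$$

The $j$-th test accepts if $T_{j,n}\le c_n$. We write $\beta_{j,n}$ for the probability of this event, and

$$\underline\rho_j(m)=\liminf_{n\to\infty}-\tfrac1n\log\beta_{j,n},\qquad \overline\rho_j(m)=\limsup_{n\to\infty}-\tfrac1n\log\beta_{j,n}.$$

## 3 Main results and a comparison of the errors

We make the following assumptions.

**(A1)** $f$, $\sigma$ and $\pi$ are continuous and positive on $Q$.

**(A2)** $m$ is continuous and $|m|\le B$.

**(A3)** $\varepsilon$ is standard normal and independent of $X$.

**(A4)** $K_1,K_2,L$ are Lipschitz continuous, have compact support and integrate to one, and $L$ is symmetric.

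**(A5)** $h_1,h_2,g\to0$, $\ nh_1h_2^{d-1}\to\infty$ and $ng^d\ge\log n$.

**(A6)** The possibly random critical value satisfies $|c_n|\le\gamma_n(1+n^{-1}\sum_iY_i^2)$ for a deterministic sequence $\gamma_n\to0$.

Assumption (A6) covers every deterministic null sequence. It also covers Zheng's studentized critical value and bias corrections based on residual variances, because these are bounded by a multiple of $(ng^d)^{-1}n^{-1}\sum_i\hat e_i^2$.

We first recall the benchmark. Consider the null models $(f',a)$, where $f'$ is a positive continuous density, $a\in\mathcal A$, and $\sigma$ is unchanged. Call a test *valid* if its acceptance probability stays bounded away from zero under each model in a set that is dense in the uniform norm. This is much weaker than having asymptotic level $\alpha<1$.

By the Chernoff–Stein lemma [see Dembo and Zeitouni (1998), Section 3.4], if the acceptance probability stays bounded away from zero under one model, the error exponent at another is at most the Kullback–Leibler divergence of the first from the second. Here the divergence is

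$$\int f'\log(f'/f)+\int\frac{(m-a)^2}{2\sigma^2}f' .$$

It is minimized by $f'\propto f\exp\{-(m-a)^2/2\sigma^2\}$. Hence no valid test has an exponent larger than

$$I(m,\sigma)=-\log\,\max_{a\in\mathcal A}E\exp\Big\{-\frac{(m-a)^2(X)}{2\sigma^2(X)}\Big\}, \tag{3.1}$$

which is positive whenever $m\notin\mathcal A$.

The behaviour of $T_{0,n}$ is determined by the measure of additivity $M_0^2=\int(m-m_0)^2\pi^2f^2$ and by the constant

$$\kappa_0=\sup\Big\{-\sum_{l,l'=1}^NL(z_l-z_{l'})v_lv_{l'}\ :\ N\ge1,\ z_l\in\mathbb R^d,\ \sum_l|v_l|\le1\Big\}.$$

Note that $\kappa_0$ is finite, and that it vanishes exactly when $L$ is positive definite.

**Theorem 3.1.** *Assume (A1)–(A6) and that $L$ is not positive definite. Then for every $y<M_0^2$*

$$\lim_{n\to\infty}\frac{\log P(T_{0,n}\le y+c_n)}{n\sqrt{g^d\log g^{-d}}}=-\frac{1}{\max_Q\sigma\pi}\sqrt{\frac{M_0^2-y}{\kappa_0}} . \tag{3.2}$$

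*In particular, for $m\notin\mathcal A$ the case $y=0$ gives the rate of $\beta_{0,n}$, and $\overline\rho_0(m)=0$.*

**Theorem 3.2.** *Assume (A1)–(A6) and that $L$ is positive definite. Then $\underline\rho_0(m)\ge I(m,\sigma)$. If the test is valid, then $-n^{-1}\log\beta_{0,n}\to I(m,\sigma)$.*

**Remark 3.3.** For the product Epanechnikov kernel, take the points $-\frac12,0,\frac12$ on a coordinate axis with weights $(7,-10,7)/24$. This gives $\kappa_0\ge L(0)/48$, so Theorem 3.1 applies. Theorem 3.2 applies to the product triangular kernel and to convolution squares of symmetric kernels.

The rate (3.2) is attained by moving about $n\sqrt{g^d/\log g^{-d}}$ observations into a ball of radius $O(g)$ near the maximum of $\sigma\pi$, with errors of size $\sqrt{\log g^{-d}}$. The fit plays no part in this, since the proof also works with $m_0$ in place of $\hat m_0$. For $y>0$, (3.2) describes the probability of wrongly concluding that $M_0^2\le y$, which is the relevant error in tests of precise hypotheses.

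For the other three statistics we assume in addition

**(A7)** $L\ge0$, $L(0)>0$, $\pi\equiv1$, and $\sigma$ is constant.

For points $z_1,\dots,z_N\in\mathbb R^d$, with repetitions allowed, let $S(z)$ be the smoother matrix with entries $L(z_i-z_k)/\sum_lL(z_i-z_l)$. Put

$$G_1=S^TS,\qquad G_2=\tfrac12(S+S^T),\qquad G_3=2G_2-G_1=\mathrm{Id}-(\mathrm{Id}-S)^T(\mathrm{Id}-S),$$

$$\kappa_j=-\inf_{N,z}\lambda_{\min}(G_j(z)),\qquad j=1,2,3 .$$

These constants depend only on $L$.

**Theorem 3.4.** *Assume (A1)–(A7).*

*(i) If $m\notin\mathcal A$, then $\underline\rho_j(m)\ge I(m,\sigma\sqrt{1+\kappa_3})>0$ for $j=1,2,3$.*

*(ii) If $m\notin\mathcal A$, then $\overline\rho_j(m)<I(m,\sigma)$ for $j=2,3$.*

*(iii) Let $m_t=a_0+t\psi$, where $a_0\in\mathcal A$, $\|a_0\|_\infty<B$, and $\psi\ne0$ is continuous and orthogonal in $L^2(f)$ to the additive functions. Then*

$$\liminf_{t\downarrow0}\frac{\underline\rho_j(m_t)}{I(m_t,\sigma)}\ge\frac1{1+\kappa_j},\qquad j=1,2,3. \tag{3.3}$$

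*Suppose further that $j=1$ and the test is valid, or that $j\in\{2,3\}$ and $P_0\psi=0$ (which holds for independent predictors). Then*

$$\lim_{t\downarrow0}\frac{\underline\rho_j(m_t)}{I(m_t,\sigma)}=\lim_{t\downarrow0}\frac{\overline\rho_j(m_t)}{I(m_t,\sigma)}=\frac1{1+\kappa_j}. \tag{3.4}$$

The following lemma orders the three efficiencies strictly.

**Lemma 3.5.** *If $L$ satisfies (A4) and (A7), then*

$$\kappa_1=0,\qquad \kappa_2\ge\tfrac18,\qquad \max\{\tfrac13,2\kappa_2\}\le\kappa_3<\infty .$$

*If $L(x)=K(x_1)\cdots K(x_d)$ for a univariate kernel $K$ with the same properties, then $\kappa_2\ge w^{d-1}/8$, where $w>1$ depends only on $K$.*

For valid tests, independent predictors and (A1)–(A7), the local Hodges–Lehmann efficiencies, that is the limits in (3.4), are therefore as follows.

| Statistic | Efficiency |
|---|---|
| $T_{0,n}$, $L$ positive definite | $1$ |
| $T_{0,n}$, any other $L$ | $0$ |
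| $T_{1,n}$ | $1$ |
| $T_{2,n}$ | $1/(1+\kappa_2)\le8/9$ |
| $T_{3,n}$ | $1/(1+\kappa_3)\le3/4$ |

For product kernels the last two efficiencies decrease exponentially with the dimension. By contrast, for a uniform design the limiting variances of Dette and von Lieres und Wilkau are $4\sigma^2t^2\int\psi^2+O(t^4)$ for all four statistics. Their normal approximation would thus assign efficiency $1/4$ to each test.

Their recommendation of $T_{1,n}$ is confirmed, since it is the only one of the four that is locally efficient for every kernel considered. But $T_{2,n}$ and $T_{3,n}$ lose already at first order, and a positive definite kernel makes $T_{0,n}$ optimal at every fixed alternative.

**Remark 3.6.** The results concern very small probabilities, and we make no claim about the sample sizes at which they become visible. We have not determined the exponents of $T_{1,n},T_{2,n},T_{3,n}$ at a fixed alternative, nor the local efficiencies of $T_{2,n},T_{3,n}$ when $P_0\psi\neq0$.

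## A Proofs

Throughout, $c,C>0$ are constants that do not depend on $n$, on the sample, or on the parameters $\delta,\eta,t,R,\theta$, unless this is indicated by a subscript. Terms $o(1)$ refer to $n\to\infty$ with all parameters fixed, and are uniform over the samples under consideration.

We write $p=g^d$, $\|\nu\|$ for the total variation of a signed measure, and $P_n$ for the empirical measure of the $X_i$. Let $E_R=\{\sum_i\varepsilon_i^2\le Rn\}$. Then $P(E_2^c)\le e^{-cn}$, and the exponential rate of $P(E_R^c)$ tends to infinity with $R$. On $E_R$ we have $c_n=o(1)$ and $\sum_i\hat e_i^2\le C_Rn$.

### A.1 Preliminaries

A *grid of mesh* $(\ell_1,\dots,\ell_d)$ is a partition $\mathcal P$ of $Q$ into congruent boxes with sides in $[\ell_\alpha/2,\ell_\alpha]$. Put $\|\nu\|_{\mathcal P}=\sum_{b\in\mathcal P}|\nu(b)|$.

Let $W_i=\phi_1(X_i)+\phi_2(X_i)\varepsilon_i$ with bounded $\phi_1,\phi_2$, and let $\nu$ be the measure $n^{-1}\sum_iW_i\delta_{X_i}$ minus its expectation. Then $\|\nu\|_{\mathcal P}$ is a maximum, over $2^{|\mathcal P|}$ choices of signs, of centred sub-Gaussian means. As in Devroye (1983), this gives

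$$P(\|\nu\|_{\mathcal P}>\delta)\le2^{|\mathcal P|}e^{-cn\delta^2}. \tag{A.1}$$

All grids below have $o(n)$ boxes.

Next let $K_h$ be a Lipschitz kernel with compact support, scaled by bandwidths $h=(h^{(1)},\dots,h^{(d)})$. If $\mathcal P$ has mesh $\delta h$ with $\delta\le1$, then every finite signed measure $\nu$ on $Q$ satisfies

$$\sum_{b\in\mathcal P}\mathrm{vol}(b)\sup_b|K_h*\nu|\le C(\|\nu\|_{\mathcal P}+\delta\|\nu\|). \tag{A.2}$$

Indeed, a box $b'$ contributes at most $C(|\nu(b')|+\delta|\nu|(b'))/\prod_\alpha h^{(\alpha)}$ to the supremum over $b$. The boxes $b$ to which it contributes have total volume at most $C\prod_\alpha h^{(\alpha)}$.

**Lemma A.1.** *Let $\mathcal P_\alpha$ have mesh $\delta h_1$ in coordinate $\alpha$ and $\delta h_2$ in the others. For all $\eta,R>0$ there is a $\delta>0$ such that, for large $n$, every sample with $n^{-1}\sum_i|Y_i|\le R$ and*

$$\|P_n-f\,dx\|_{\mathcal P_\alpha}+\Big\|\frac1n\sum_iY_i\delta_{X_i}-mf\,dx\Big\|_{\mathcal P_\alpha}\le\delta\qquad(\alpha=1,\dots,d)$$

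*satisfies $\|\hat m_0-m_0\|_\infty\le\eta$. In particular, $P(\|\hat m_0-m_0\|_\infty>\eta)\le e^{-c_\eta n}$ for large $n$.*

*Proof.* Let $\hat N$ and $\hat f$ be the numerator and the denominator of $\tilde m^{(\alpha)}$. Since $f$ is bounded from below and the estimator is truncated,

$$|\tilde m^{(\alpha)}-m|\le C\min\{1,\ |\hat N-mf|+|\hat f-f|\}.$$

The smoothed versions of $mf$ and $f$ converge uniformly outside a boundary layer of vanishing volume. Hence (A.2) yields

$$\sum_{b\in\mathcal P_\alpha}\mathrm{vol}(b)\sup_b|\tilde m^{(\alpha)}-m|\le C_R\delta+o(1).$$

Let $P_{n,\underline\alpha}$ be the empirical measure of the $X_{k\underline\alpha}$. The measure $dx_\alpha\otimes P_{n,\underline\alpha}$ is within $\delta$, in $\|\cdot\|_{\mathcal P_\alpha}$, of a measure with bounded density. So the integral of $|\tilde m^{(\alpha)}-m|$ with respect to it is at most $C_R\delta+o(1)$.

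By uniform continuity, replacing $P_{n,\underline\alpha}$ by $f_{\underline\alpha}$ changes the integral of $m(x_\alpha,\cdot)$ by at most $B\delta+o(1)$. Also $|n^{-1}\sum_iY_i-\int mf|\le\delta$. Thus $\|\bar m_0-P_0m\|_{L^1}\le C_R\delta+o(1)$.

Both functions are bounded, so their $L^2$ distance is small as well. The map $\Pi$ does not increase this distance, and on the compact set $\mathcal A$ the $L^2$ and uniform topologies agree. This proves the first assertion. The second follows from (A.1). □

### A.2 Proof of Theorem 3.1

Put

$$\varsigma=\max_Q\sigma\pi,\qquad A=\sqrt{\log(1/p)},\qquad s_n=n\sqrt p\,A,\qquad \omega_0=\sqrt{(M_0^2-y)/\kappa_0}.$$

Then $np=o(s_n)$ and $s_n=o(n)$. Define

$$w_i=\hat e_i\pi(X_i),\qquad \mu_J=\frac1n\sum_{i\in J}w_i\delta_{X_i},\qquad\langle\nu,\nu'\rangle=\iint L_g(x-x')\,d\nu(x)\,d\nu'(x'),$$

and let $\mu=\mu_{\{1,\dots,n\}}$. On $E_R$ the diagonal terms of $\langle\mu,\mu\rangle$ sum to $O(1/np)$. Therefore, on $E_R$,

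$$T_{0,n}\le y+c_n\iff\langle\mu,\mu\rangle\le y+r_n,\qquad\text{where }r_n=o(1). \tag{A.3}$$

Let $\mathcal C$ be a grid of mesh $g$, whose boxes we call cells. If $|\nu|(b)\le\tau p$ for every cell $b$, then

$$\|L_g*\nu\|_\infty\le C\tau,\qquad \mathrm{Lip}(L_g*\nu)\le C\tau/g,\qquad|\langle\nu,\nu'\rangle|\le C\tau\|\nu'\|. \tag{A.4}$$

*Step 1: overloaded cells.* We have $|w_i|\le Z_i:=\varsigma|\varepsilon_i|+2B\max\pi$, and

$$\varphi(\lambda):=Ee^{\lambda Z_1}\le2e^{\lambda^2\varsigma^2/2+C\lambda}\qquad(\lambda>0).$$

The *load* of a cell is the sum of the $Z_i$ with $X_i$ in that cell. Let $H_\tau$ be the total load of the cells with load greater than $\tau np$.

Each cell has probability at most $C_1p$. So the total load of $k$ given cells has moment generating function at most $\exp\{C_1npk\varphi(\lambda)\}$. If $H_\tau\ge z>0$ and $0<\epsilon<1$, then for some $k\ge1$ there are $k$ cells with total load at least $(1-\epsilon)z+\epsilon k\tau np$.

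Suppose that $\epsilon\lambda\tau\ge C_1\varphi(\lambda)+1$. Markov's inequality and a union bound over the sets of cells give, for large $n$,

$$P(H_\tau\ge z)\le e^{-(1-\epsilon)\lambda z}(1+e^{-np})^{|\mathcal C|}\le2e^{-(1-\epsilon)\lambda z}. \tag{A.5}$$

Here we used $|\mathcal C|e^{-np}\le C/(np)\to0$, which follows from (A5).

We apply (A.5) twice. With $\tau_0=2C_1\varphi(1)+2$, $\lambda=1$ and $\epsilon=\frac12$,

$$P(H_{\tau_0}\ge Rs_n)\le2e^{-Rs_n/2}. \tag{A.6}$$

With $\tau_1=e^{(1-\epsilon)A^2/2}$ and $\lambda=(1-\epsilon)A/\varsigma$ we have $\varphi(\lambda)=o(\tau_1)$. Hence, for $\omega>0$,

$$P(H_{\tau_1}\ge\omega n\sqrt p)\le2\exp\{-(1-\epsilon)^2\omega s_n/\varsigma\}. \tag{A.7}$$

*Step 2: the bulk of the sample.* Call an index set $J$ *light* if its contribution to the load of every cell is at most $\tau_0np$. Let $\nu=(m-m_0)\pi f\,dx$, let $\mu^*$ be $\mu$ with $m_0$ in place of $\hat m_0$, and let $\mathcal P$ have mesh $\delta g$. Define

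$$\Omega_\delta=E_2\cap\{\|\hat m_0-m_0\|_\infty\le\delta\}\cap\{\|\mu^*-\nu\|_{\mathcal P}\le\delta\}.$$

By (A.1) and Lemma A.1, $P(\Omega_\delta^c)\le e^{-c_\delta n}$. We claim that on $\Omega_\delta$ every light $J$ with $\|\mu_{J^c}\|\le\delta$ satisfies

$$|\langle\mu_J,\mu_J\rangle-M_0^2|\le C\delta+o(1). \tag{A.8}$$

Indeed, $\|\mu_J-\nu\|_{\mathcal P}\le C\delta$ and $\|\mu_J\|\le C$. By (A.4), the function $\Phi=L_g*(\mu_J+\nu)$ is bounded by $C$ and varies by at most $C\delta$ on each box of $\mathcal P$. Hence

$$|\langle\mu_J,\mu_J\rangle-\langle\nu,\nu\rangle|=\Big|\int\Phi\,d(\mu_J-\nu)\Big|\le C\delta .$$

Since $\langle\nu,\nu\rangle\to M_0^2$, the claim follows.

*Step 3: the upper bound.* Fix $0<\omega<\omega_0$. Let $J_0,J_1,J_2$ contain the observations in cells with load in $[0,\tau_0np]$, $(\tau_0np,\tau_1np]$ and $(\tau_1np,\infty)$, respectively.

On $\Omega_\delta\cap\{H_{\tau_0}<Rs_n\}$ we have $\|\mu_{J_1}\|+\|\mu_{J_2}\|\le R\sqrt pA$. Moreover $\tau_1\sqrt pA=p^{\epsilon/2}A\to0$. So by (A.4), all terms $\langle\mu_{J_k},\mu_{J_l}\rangle$ are $o(1)$, except those with $k=l=0$ and $k=l=2$. By (A.8) and the definition of $\kappa_0$,

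$$\langle\mu,\mu\rangle\ge M_0^2-C\delta-o(1)-\kappa_0\frac{H_{\tau_1}^2}{n^2p}.$$

For small $\delta$ and large $n$, the event in (A.3) therefore forces $H_{\tau_1}\ge\omega n\sqrt p$. Combining (A.6) and (A.7), we obtain

$$P(T_{0,n}\le y+c_n)\le e^{-c_\delta n}+2e^{-Rs_n/2}+2e^{-(1-\epsilon)^2\omega s_n/\varsigma}.$$

Take logarithms, divide by $s_n$ and let $n\to\infty$. Then let $R\to\infty$, $\epsilon\to0$ and $\omega\uparrow\omega_0$.

*Step 4: the lower bound.* Fix $\omega>\omega_0$. Choose distinct points $z_1,\dots,z_N$ and numbers $v_l\ne0$ with $\sum_l|v_l|=1$ such that

$$M_0^2+\omega^2\sum_{l,l'}L(z_l-z_{l'})v_lv_{l'}<y. \tag{A.9}$$

For small $\delta$, choose points $x_n^*$ tending to a maximizer of $\sigma\pi$ such that the balls of radius $\delta g$ around $x_n^*+gz_l$ are disjoint and lie in $Q$.

Say that an observation has *type $l$* if $X_i$ lies in the $l$-th ball and $\mathrm{sgn}(v_l)\varepsilon_i\in[A,A+1]$. The probability $q_l$ of this event satisfies

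$$c_\delta\,p\,e^{-(A+1)^2/2}\le q_l\le Cp .$$

Put $k=\omega n\sqrt p/(\varsigma A)$ and $k_l=\lceil k|v_l|\rceil$, so that $k\to\infty$ and $k=o(n)$. Let $F$ be the event that there are exactly $k_l$ observations of type $l$, for each $l$. The multinomial formula gives, for large $n$,

$$P(F)\ge\Big(1-\sum_lq_l\Big)^n\prod_l\Big(\frac{nq_l}{2k_l}\Big)^{k_l}.$$

Since $\log(nq_l/2k_l)\ge-A^2(1+o(1))$ and $np=o(s_n)$, it follows that

$$\log P(F)\ge-(1+o(1))kA^2=-(1+o(1))\,\omega s_n/\varsigma .$$

Let $J$ be the set of observations that have no type. Given $F$ and $J$, they are i.i.d., with a law bounded by twice the original one. The moment bound of Step 1 with $\lambda=1$ shows that $J$ fails to be light with conditional probability at most $|\mathcal C|e^{-2np}\to0$. Also $P(\Omega_\delta^c)=o(P(F))$. So the event $F\cap\Omega_\delta\cap\{J\text{ light}\}$ has probability $(1-o(1))P(F)$.

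On this event $w_i=\mathrm{sgn}(v_l)\varsigma A(1+o(1))$ for observations of type $l$. Consequently $\|\mu_{J^c}\|=O(\sqrt p)$ and

$$\langle\mu_{J^c},\mu_{J^c}\rangle\le\omega^2\sum_{l,l'}L(z_l-z_{l'})v_lv_{l'}+C\delta+o(1).$$

The cross term $\langle\mu_J,\mu_{J^c}\rangle$ is $o(1)$ by (A.4). For small $\delta$ and large $n$, (A.8), (A.9) and (A.3) now show that $T_{0,n}\le y+c_n$ on this event. Letting $\omega\downarrow\omega_0$ completes the proof. □

### A.3 Proof of Theorem 3.2

Let $\mathcal N\subset\mathcal A$ be a finite $\eta$-net in the uniform norm. For $a\in\mathcal N$ put $u=m-a$, and extend $\phi=u/(\sigma^2\pi)$ to a continuous function on $\mathbb R^d$ with compact support.

The form $\langle\cdot,\cdot\rangle$ is now positive semidefinite. By the Cauchy–Schwarz and Young inequalities,

$$\Big|\int L_g*\phi\,d\mu\Big|^2\le\langle\mu,\mu\rangle\,\|L\|_1\|\phi\|_2^2 .$$

Suppose that $E_R$ occurs and the test accepts. Then $\langle\mu,\mu\rangle=o(1)$ by (A.3). Since $L_g*\phi\to\phi$ uniformly and $\|\mu\|\le C_R$, we get $\int\phi\,d\mu=o(1)$. For the element $a\in\mathcal N$ nearest to $\hat m_0$, this implies

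$$\frac1n\sum_i\Big\{\frac{u^2(X_i)}{\sigma^2(X_i)}+\frac{u(X_i)}{\sigma(X_i)}\varepsilon_i\Big\}\le C\eta+o(1).$$

For fixed $a$, the exponential of minus one summand has expectation $E\exp\{-u^2(X)/2\sigma^2(X)\}\le e^{-I(m,\sigma)}$. Markov's inequality gives

$$\beta_{0,n}\le P(E_R^c)+|\mathcal N|\exp\{-n(I(m,\sigma)-C\eta-o(1))\}.$$

Letting $R\to\infty$ and $\eta\to0$ proves the first assertion. The second follows from the benchmark (3.1). □

### A.4 Proof of Theorem 3.4

By rescaling we may assume that $\sigma=1$. We identify a function with the vector of its values at the $X_i$, and write $|\cdot|$ for the Euclidean norm.

We begin with a covering argument which is familiar from consistency proofs for kernel regression [see Devroye and Wagner (1980)]. Partition $\mathbb R^d$ into congruent cubes so small that $L(z-z')\ge L(0)/2$ for $z,z'$ in the same cube. If $z_i$ lies in a cube containing $N'$ points, then $S_{ik}\le C/N'$ for all $k$. The nonzero entries of a column come from at most $C$ cubes, so all column sums are at most $C$. The row sums equal one, and hence $\|S(z)\|\le C$ for every configuration $z$. The same bound on the entries shows that the squared Frobenius norm is at most $C$ times the number of occupied cubes.

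From now on $S=S(X_1/g,\dots,X_n/g)$. For every design and every continuous $u$ we thus have

$$\|S\|+\|G_j\|\le C,\qquad\|G_j\|_F^2\le C/p=o(n),\qquad\max_i|(Su-u)_i|=o(1). \tag{A.10}$$

Let $a\in\mathcal A$ and $r_i=Y_i-a(X_i)$. Since $\hat m-\hat m_0=Sr+(Sa-a)+(a-\hat m_0)$,

$$\Big|T_{j,n}-\frac{r^TG_jr}{n}\Big|\le C(\|\hat m_0-a\|_\infty+g)\Big(1+\frac{|r|}{\sqrt n}\Big). \tag{A.11}$$

So if $E_R$ occurs and $T_{j,n}\le o(1)$, then $r^TG_jr\le C_R\eta n$ for some $a$ in a finite $\eta$-net of $\mathcal A$.

Fix such an $a$ and put $u=m-a$. Given the design, $r$ is normal with mean $u$ and identity covariance. For $\theta>0$ with $\theta\kappa_j<1$,

$$E\big[e^{-\theta r^TG_jr/2}\mid X_1,\dots,X_n\big]=\det(\mathrm{Id}+\theta G_j)^{-1/2}\exp\big\{-\tfrac12u^T\theta G_j(\mathrm{Id}+\theta G_j)^{-1}u\big\}.$$

The logarithm of the determinant is bounded in modulus by $C_\theta\sqrt n\,\|G_j\|_F=o(n)$. Furthermore,

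$$\theta G_j(\mathrm{Id}+\theta G_j)^{-1}=\frac\theta{1+\theta}\big\{\mathrm{Id}+(\mathrm{Id}+\theta G_j)^{-1}(G_j-\mathrm{Id})\big\}.$$

Markov's inequality therefore gives

$$\log P(r^TG_jr\le C_R\eta n\mid X_1,\dots,X_n)\le-\frac{\theta|u|^2}{2(1+\theta)}+C_\theta|u|\,|G_ju-u|+C_R\theta\eta n+o(n). \tag{A.12}$$

*Proof of (i).* By (A.10), the vector $G_3u-u=-(\mathrm{Id}-S)^T(\mathrm{Id}-S)u$ has norm $o(\sqrt n)$ for every design. Exponentiate (A.12), integrate over the design and sum over the net. Then let $\eta\to0$, $R\to\infty$ and $\theta\uparrow1/\kappa_3$. This proves (i) for $j=3$.

We have $T_{1,n}\ge0$, $T_{3,n}\le2T_{2,n}$ and $T_{2,n}^2\le T_{1,n}\,n^{-1}\sum_i\hat e_i^2$. So on $E_R$, acceptance by either of the other two tests implies $T_{3,n}\le o(1)$, and the same bound applies.

*Proof of (3.3).* Write $\|\cdot\|_f$ for the norm of $L^2(f)$. For $a\in\mathcal A$ and $u=m_t-a$, orthogonality gives

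$$\|u\|_f^2=t^2\|\psi\|_f^2+\|a-a_0\|_f^2 .$$

A function $\phi$ on $[0,1]$ with mean zero and Lipschitz constant $2B$ satisfies $\|\phi\|_\infty^3\le C\int\phi^2$. Apply this to the centred components of $a-a_0$, which are orthogonal to each other and to the constants in $L^2(dx)$. For small $t$ we obtain

$$\|u\|_f\ge t\|\psi\|_f,\qquad\|u\|_\infty\le C\|u\|_f^{2/3}. \tag{A.13}$$

Since $u$ is bounded, $1-e^{-u^2/2}\ge cu^2$. Comparison with $a=a_0$ shows that the maximizer in (3.1) has $\|u\|_f=O(t)$, and hence $\|u\|_\infty\to0$. It follows that

$$I(m_t,1)=\tfrac12t^2\|\psi\|_f^2\,(1+o(1))\qquad(t\to0). \tag{A.14}$$

Let $\delta=C_2t$, let $\mathcal P$ have mesh $\delta g$, and put $D=\{\|P_n-f\,dx\|_{\mathcal P}\le\delta\}$. By (A.1) we can choose $C_2$ such that $P(D^c)\le\exp\{-nt^2\|\psi\|_f^2\}$ for large $n$.

Put $\hat f_i=(L_g*P_n)(X_i)$ and $\ell_i=\min\{1,|\hat f_i-f(X_i)|\}$. On $D$, (A.2) gives $n^{-1}\sum_i\ell_i\le C\delta+o(1)$, as in the proof of Lemma A.1. Moreover,

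$$|S_{ik}-S_{ki}|=(S_{ik}+S_{ki})\frac{|\hat f_i-\hat f_k|}{\hat f_i+\hat f_k}\le C(S_{ik}+S_{ki})(\ell_i+\ell_k+o(1)).$$

Because the row and column sums of $S$ are bounded, we obtain on $D$

$$|(S^T-S)u|^2\le C\|u\|_\infty^2\sum_{i,k}|S_{ik}-S_{ki}|\le n\big(C\|u\|_\infty^2\delta+o(1)\big).$$

Together with (A.10) and (A.13), this yields, for $j=1,2,3$,

$$\frac{|G_ju-u|}{\sqrt n}\le C\|u\|_\infty\sqrt\delta+o(1)\le Ct^{1/6}\|u\|_f+o(1).$$

On $D$ we also have

$$\big|n^{-1}|u|^2-\|u\|_f^2\big|\le\|u\|_\infty^2\delta+o(1)\le Ct^{1/3}\|u\|_f^2+o(1).$$

Insert both estimates in (A.12), sum over the net, and let $\eta\to0$ and $R\to\infty$. For small $t$ we get

$$\underline\rho_j(m_t)\ge\frac{\theta}{2(1+\theta)}(1-C_\theta t^{1/6})\,t^2\|\psi\|_f^2 .$$

Now use (A.14), let $t\to0$, and then let $\theta\uparrow1/\kappa_j$, where $1/\kappa_1=\infty$. This proves (3.3). For a valid test with $j=1$, (3.4) follows from the benchmark (3.1).

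The remaining assertions are consequences of the next lemma.

**Lemma A.2.** *Let $\sigma=1$ and $j\in\{2,3\}$. Let $f'$ be a positive continuous density and $m'$ a continuous function with $|m'|\le B$. Put $a'=\Pi P_0'm'$, where $P_0'$ is formed with $f'$. Then*

$$\overline\rho_j(m)\le\int f'\log\frac{f'}f+\frac12\int(m'-m)^2f'+\frac1{2\kappa_j}\int(m'-a')^2f' .$$

*Proof.* Put $u=m'-a'$, and fix $\omega>0$ with $\omega^2\kappa_j>\int u^2f'$. Choose a configuration $z_1,\dots,z_N$ and a unit vector $v$ such that

$$\int u^2f'+\omega^2v^TG_j(z)v<0. \tag{A.15}$$

Let $k=\lceil n\sqrt p\rceil$ and $A'=\omega\sqrt{n/k}$, and let $x^*$ be the centre of $Q$. Define a law $\tilde P_n$ with independent observations as follows. For each $l$, a group of $k$ *planted* observations has the true distribution conditioned on

$$|X-x^*-gz_l|\le g^2,\qquad|Y-A'v_l|\le1 .$$

The other $n-Nk$ observations follow the model $(f',m')$.

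A planted observation in group $l$ contributes at most $\frac12(A'v_l)^2+C(A'+\log(1/g))$ to the Kullback–Leibler divergence of $\tilde P_n$ from the true law. This divergence is therefore at most

$$\mathcal K_n=n\Big\{\frac{\omega^2}2+\int f'\log\frac{f'}f+\frac12\int(m'-m)^2f'+o(1)\Big\}.$$

We now compute the limit of $T_{j,n}$ under $\tilde P_n$. The planted observations satisfy $\sum(1+|Y_i|)=O(\sqrt{nk})=o(n)$. Hence (A.1) and Lemma A.1, applied to $(f',m')$, give $\|\hat m_0-a'\|_\infty=o_P(1)$. Also $\sum_iY_i^2=O_P(n)$, so $c_n=o_P(1)$.

Write $r_i=Y_i-a'(X_i)=\zeta_i+\xi_i$, where $\zeta_i=A'v_l$ in group $l$ and $\zeta_i=u(X_i)$ for unplanted observations. The $\xi_i$ are bounded for planted observations. The other $\xi_i$ are i.i.d. standard normal and independent of the design. By (A.10), $|G_j\xi|=o_P(\sqrt n)$. Since $|\zeta|+|\xi|=O_P(\sqrt n)$, (A.11) gives

$$T_{j,n}=n^{-1}\zeta^TG_j\zeta+o_P(1).$$

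There are $O_P(np)=o_P(k)$ unplanted observations within distance $Cg$ of $x^*$. For $C$ large enough, this has three consequences.

- In group $l$ we have $(S\zeta)_i=A'\{(S(z)v)_l+o_P(1)\}$.
- For unplanted observations outside this ball, $(S\zeta)_i=u(X_i)+o(1)$.
- For unplanted observations inside it, $|(S\zeta)_i|\le CA'$. They contribute $O_P(npA'^2)=o_P(n)$ to $\zeta^TS\zeta$ and to $|S\zeta|^2$.

Thus $T_{j,n}$ converges in probability to the negative number in (A.15), and $\tilde P_n(\text{acceptance})\to1$. The entropy inequality gives

$$-\log\beta_{j,n}\le\frac{\mathcal K_n+\log2}{\tilde P_n(\text{acceptance})}.$$

Letting $\omega^2\downarrow\int u^2f'/\kappa_j$ proves the lemma. □

*Proof of (3.4) for $j=2,3$.* Apply Lemma A.2 with $f'=f$ and $m'=a_0+\gamma t\psi$, where $\gamma=\kappa_j/(1+\kappa_j)$. Since $P_0\psi=0$, we have $a'=a_0$. The bound becomes

$$\overline\rho_j(m_t)\le\frac{t^2\|\psi\|_f^2}{2}\Big\{(1-\gamma)^2+\frac{\gamma^2}{\kappa_j}\Big\}=\frac{t^2\|\psi\|_f^2}{2(1+\kappa_j)} .$$

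Together with (A.14) and (3.3), this gives (3.4).

*Proof of (ii).* Let $a^*$ attain the maximum in (3.1), and put $u=m-a^*\ne0$. Take $f'\propto fe^{-u^2/2}$ and $m'=a^*+\gamma u$ with $0<\gamma<1$. Then

$$\int f'\log(f'/f)=I(m,1)-\tfrac12\int u^2f' .$$

Furthermore $a'=\Pi(a^*+\gamma P_0'u)$ is within $O(\gamma)$ of $a^*$ in $L^2$. Lemma A.2 yields

$$\overline\rho_j(m)\le I(m,1)-\gamma\int u^2f'+O(\gamma^2),$$

which is less than $I(m,1)$ for small $\gamma$. □

### A.5 Proof of Lemma 3.5

The matrix $G_1$ is positive semidefinite, and it is singular when a point is repeated. Hence $\kappa_1=0$. The inequality $G_3\le2G_2$ gives $\kappa_3\ge2\kappa_2$. Finiteness follows from the bound $\|S(z)\|\le C$ at the beginning of Section A.4.

Take a small $z\ne0$, so that $L(z)>0$. Since $L$ has compact support, there is a positive multiple $z'$ of $z$ with $L(z')>0=L(z'+z)$. Place $N_1$ points at $0$, one point at $-z$, and $N$ points at $z'$. Let $v$ take the values $v_1$, $v_2$ and $0$ at these three locations.

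As $N\to\infty$, the entries of $Sv$ at $0$ and at $z'$ are $O(1/N)$. The entry at $-z$ equals

$$\frac{N_1L(z)v_1+L(0)v_2}{N_1L(z)+L(0)},$$

which tends to $\bar v=(N_1v_1+v_2)/(N_1+1)$ as $z\to0$. Letting first $N\to\infty$ and then $z\to0$, we obtain

$$v^TG_2v\to v_2\bar v,\qquad v^TG_3v\to2v_2\bar v-\bar v^2,\qquad|v|^2=N_1v_1^2+v_2^2 .$$

The choice $(N_1,v_1,v_2)=(3,1,-1)$ gives $\kappa_2\ge1/8$, and the choice $(2,2,-1)$ gives $\kappa_3\ge1/3$.

Finally, consider such a configuration for the univariate kernel $K$. For large $N$ the column of the point $-z$ has sum less than one. Hence $G_2\mathbf 1\ne\mathbf 1$, although $\mathbf 1^TG_2\mathbf 1=|\mathbf 1|^2$. The largest eigenvalue $w$ of this matrix $G_2$ is therefore greater than one.

For a product kernel and a Cartesian product of configurations, $S$ is the Kronecker product of the univariate matrices. So $v^TSv$ factorizes when $v$ is a tensor product. Use a unit eigenvector for $w$ in $d-1$ coordinates, and a unit vector with $v^TSv$ arbitrarily close to $-1/8$ in the remaining one. This yields $\kappa_2\ge w^{d-1}/8$. □
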